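# Beyond Multiplier Updates: A Fourth-Power Barrier for Single-Loop Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop Lagrangian methods for non-convex constrained optimization take one proximal gradient step per iteration, and they differ mainly in how they update the multiplier. A natural goal is an update that attains $\widetilde{\mathcal O}(\epsilon^{-2})$ complexity with a fixed step size, assuming little more than bounded multipliers. We show that no update does. We consider methods that center each step at the last iterate, possibly mixed with a moving average, and that access the convex regularizer only through these steps and its values at the iterates. The multiplier rule is arbitrary and may be randomized. With $h$ the effective primal step size, $\epsilon$ the stationarity tolerance and $\delta\ge\epsilon$ the feasibility and complementarity tolerance, we prove three results. (i) No such method has a dimension-free iteration bound at tolerance $\delta=\widetilde\Theta(h^4)$ and suitably small $\epsilon$, even with one linear constraint. (ii) With constant parameters tuned to the accuracy, an $\epsilon$-KKT iterate requires $\widetilde\Omega(\epsilon^{-9/4})$ iterations without averaging and $\widetilde\Omega(\epsilon^{-24/11})$ with it. (iii) For one weakly convex constraint and under a multiplier bound, a new rule with averaging needs $\widetilde{\mathcal O}(\epsilon^{-2}\delta^{-1/4})$ iterations. This is optimal among the constant-parameter methods of the class when $\epsilon\le\delta^{11/8}$.

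## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x)+r(x)\quad\text{s.t.}\quad g(x)\le 0,\tag{1}$$

where $f$ is smooth, $r$ is proper, closed and convex, and $g:\mathbb R^n\to\mathbb R$ is weakly convex and possibly non-smooth. Classification under a demographic parity or equalized odds requirement is an example [1].

At large scale, (1) is usually attacked by single-loop descendants of the augmented Lagrangian (AL) method. They alternate one proximal gradient step on the Lagrangian with one multiplier update. The primal step varies little across this literature, while the multiplier update has been damped, perturbed, anchored, extrapolated and replaced by feedback controllers.

Moon, Kim, Chandra, Brinton and Hashemi [1] pursue the most ambitious version of this program. They seek $\widetilde{\mathcal O}(\epsilon^{-2})$ complexity with fixed primal step sizes, with bounded multipliers in place of a regularity condition, by redesigning the dual update. Their work raises a question about all dual updates at once:

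> *How fast can a single-loop Lagrangian method be if its multiplier is chosen in the best possible way?*

The answer is polynomially worse than $\epsilon^{-2}$, already for one linear constraint. Such a method learns about a multiplier only by using it, and each use moves the primal iterate. We construct problems on which this side effect raises the objective at least as fast as the method lowers it.

### 1.1 Related Work

**Upper bounds.** The smoothed AL method attains $\mathcal O(\epsilon^{-2})$ under polyhedral structure [2]. For non-convex constraints, $\mathcal O(\epsilon^{-3})$ is known under regularity conditions [3, 4], and $\mathcal O(\epsilon^{-2})$ under further structure that yields a dual error bound [4]. The best single-loop rate we know of without such structure is $\mathcal O(\epsilon^{-5/2})$, for composite and minimax formulations with any number of dual variables [5, 6]. With few constraints, an inner cutting-plane search over the multiplier gives $\widetilde{\mathcal O}(\epsilon^{-2})$ [7]; see [8] for the convex case.

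The paper [1] states $\widetilde{\mathcal O}(\epsilon^{-2})$ for compact domains and bounded dual iterates. Its feasibility rate is attributed to a lemma whose proof gives only a limit and presupposes that the primal iterates converge. We use none of its results.

**Lower bounds.** The $\epsilon^{-5/2}$ rate is optimal for nonconvex-concave minimax problems [6, 9], but the hard instances need many dual variables. Other lower bounds concern prescribed update formulas [5, 10]. Ours use one dual variable and cover every multiplier rule.

**Multipliers as feedback.** The view of the multiplier as a control input is developed in [11, 12]. Our result is in the spirit of Saari's limits on price adjustment [13], in a different model. Placing an increase of the objective between consecutive queries recalls [14]. The trade-off between slow search and costly overshoot is familiar from posted-price auctions [15].

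### 1.2 Our Contributions

All results refer to the problems of Assumptions 2–4 and the methods of Definition 5.

- **A barrier for every multiplier rule** (Theorem 9). For any method with effective step size $h$ and any horizon $T$, there is a problem in dimension $3T+2$ on which, with probability $0.99$, no iterate is an $(\epsilon,\delta)$-KKT point. Here $\delta=\widetilde\Theta(h^4)$ and $\epsilon\ge h^{3/2}\delta$ do not depend on $T$. Without averaging, which is the case of both algorithms in [1], one can take $\epsilon=\delta$.
- **Complexity lower bounds** (Corollary 10). Constant-parameter methods need $\widetilde\Omega(\epsilon^{-2}\min\{\delta^{-1/4},\epsilon^{-2/11}\})$ iterations, and $\widetilde\Omega(\epsilon^{-2}\delta^{-1/4})$ without averaging.
- **A rule that attains the exponent** (Theorem 14). A rule reading one bit per iteration needs $\mathcal O(\epsilon^{-2}\delta^{-1/4}\log(1/\epsilon))$ iterations, with constant averaging. For $\epsilon=\delta$ this is $\widetilde{\mathcal O}(\epsilon^{-9/4})$.

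If trial steps may be discarded, the same oracle gives $\widetilde{\mathcal O}(\epsilon^{-2})$ (Remark 15). An inner loop therefore has a provable polynomial advantage over the constant-parameter methods of this class.

### 1.3 Outline

Section 2 defines the problems and the methods. Section 3 contains the lower bounds and Section 4 the algorithm. The lemmas are proved in the appendices.

## 2 Preliminaries

We write $[s]_+=\max\{s,0\}$, and $\Pi_I$ for the projection onto an interval $I$. A function $\phi$ is *$\mu$-weakly convex* if $\phi+\frac\mu2\|\cdot\|^2$ is convex, and $\partial\phi$ is its usual subdifferential. A tilde on $\mathcal O$, $\Omega$ or $\Theta$ hides logarithmic factors.

**Definition 1** ($(\epsilon,\delta)$-KKT point). A point $x$ is an *$(\epsilon,\delta)$-KKT point* of (1) if, for some $\nu\ge0$,

$$\operatorname{dist}\big(0,\nabla f(x)+\partial r(x)+\nu\,\partial g(x)\big)\le\epsilon,\qquad g(x)\le\delta,\qquad \nu|g(x)|\le\delta .$$

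The case $\delta=\epsilon$ is the $\epsilon$-KKT condition of [1, 3]. We fix the numerical constants in the assumptions in order to display only the dependence on the tolerances.

**Assumption 2.** $\nabla f$ is $\frac14$-Lipschitz, and $g$ is $1$-Lipschitz and $\frac1{12}$-weakly convex.

**Assumption 3.** The initial point satisfies $g(x_0)\le1$ and $\Phi(x_0)-\inf\Phi\le1$, where $\Phi=f+r+3[g]_+$.

**Assumption 4** (Multiplier bound). If $g(x)>0$, then $\operatorname{dist}(0,\nabla f(x)+\partial r(x)+3\,\partial g(x))\ge1$.

**Definition 5** (Single-loop Lagrangian method). Fix $0<\eta\le\gamma\le1$ and $0<\beta\le1$. Starting from $\bar x_0=x_0$, the method computes

$$\begin{aligned}
v_k&=(1-\gamma)x_k+\gamma\bar x_k,\\
x_{k+1}&\in\operatorname*{argmin}_x\Big\{\langle\nabla f(v_k),x\rangle+r(x)+\lambda_kg(x)+\tfrac1{2\eta_k}\|x-v_k\|^2\Big\},\\
\bar x_{k+1}&=(1-\beta)\bar x_k+\beta x_{k+1}.
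\end{aligned}\tag{2}$$

A *multiplier rule* selects $\lambda_k\in\mathbb R$ and $\eta_k\in[\eta,\gamma]$. It may be any measurable function of a random seed, complete descriptions of $f$ and $g$, and the history $(x_j,r(x_j))_{j\le k}$. We put

$$\kappa=\gamma+\beta-\gamma\beta,\qquad \omega=\beta/\kappa\in(0,1],\qquad h=\eta\omega,$$

and call $h$ the *effective step size*. The method is *without averaging* if $\beta=1$. In that case $v_k=x_k$, $\omega=1$ and $h=\eta$.

Our hard problems have a linear constraint. On them, linearizing $g$ changes nothing, and any linearized penalty term can be absorbed into $\lambda_k$. Hence the lower bounds apply to PLADA and PPALA [1], to linearized AL methods, and to PID or learned multiplier updates combined with this primal step. The average $\bar x_k$ is the smoothing device of [2]. Momentum, clipping of the primal step and additional proximal calls are outside Definition 5.

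## 3 Lower Bounds for Arbitrary Multiplier Rules

### 3.1 Three Ways to Lose Progress

We first describe the construction informally. A *clock* coordinate $t$ slides down a gentle slope through a sequence of stages. Each stage has three *latch* coordinates. An incorrect multiplier pushes a latch up a small hill onto a plateau, which raises the objective for good.

Normally the correct multiplier is $1$. In a few stages an *alarm* occurs and a larger multiplier is needed. A few stages also contain a hidden *wall*, a random multiplier value that should not be exceeded. The rule has three options:

1. It can test larger multipliers in advance, which sets the first latch.
2. It can react slowly to an alarm, which sets the second.
3. It can react within about $1/h$ steps. Then it is likely to overshoot a wall, if there is one, by about $h$. This moves the third latch by about $h^2$ and raises the objective by about $h^4$.

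### 3.2 Description of the Hard Problems

We take $f(x)=-\frac18\|x\|^2$ and $r=F-f$ for a $\frac14$-weakly convex $F$. We write $x=(z,c)$ with $c\in\mathbb R$, and set $g(x)=c$ and $x_0=0$. Up to a constant, $\langle\nabla f(v),x\rangle=f(x)+\frac18\|x-v\|^2$. The primal step in (2) is therefore

$$x_{k+1}=\operatorname*{argmin}_x\Big\{F(x)+\lambda_kc+\tfrac1{2\eta_k}\|x-v_k\|^2\Big\},\tag{3}$$

with $\eta_k$ replaced by $\eta_k/(1+\eta_k/4)$. We analyze (3), renaming $\frac45\eta$ as $\eta$. This changes only absolute constants.

**Parameters.** Let $K=2000$ and $A=1000$, and let $C_0$ be a large absolute constant, fixed in Lemma 18. Set

$$N=\Big\lceil\frac{C_0}h\log\frac2h\Big\rceil,\qquad s=\frac1{6N},\qquad d=\frac{\eta s}8,\qquad p=\frac{\omega d}K=\frac h{48KN},$$

$$\ell=A\sqrt d,\qquad \pi_0=\frac{\omega^2\eta}{25K},\qquad \sigma=\frac{\omega^{3/2}p^2}{400KA}.$$

For large $C_0$ we have $s\le\min\{h,\frac1{10}\}$, so $d\le\eta^2\omega$. It follows that

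$$16\ell\sigma\le\pi_0p^2,\qquad Ap\le\ell/K,\qquad N\sigma\le p,\qquad (2K+7)p^2\le d.\tag{4}$$

**Latches.** Let $z=(t,(a_i,b_i,e_i)_{0\le i<T})$ with $t\in\mathbb R$. Each latch $w$ is confined to an interval and carries a hill $S(w)=\frac\varkappa2\big(l^2-[l-w]_+^2\big)$:

| latch | interval | $l$ | $\varkappa$ | height $S(l)$ |
|---|---|---|---|---|
| $a_i$ | $[0,\sqrt\eta\,p]$ | $\omega\sqrt\eta\,p/10$ | $1/10$ | $\pi_0Kp^2/80$ |
| $b_i$ | $[0,Kp]$ | $Kp/2$ | $1/(5K)$ | $Kp^2/40$ |
| $e_i$ | $[0,d]$ | $\omega d$ | $1/10$ | $K^2p^2/20$ |

All functions of $z$ below equal $+\infty$ outside these intervals.

**Profiles.** Let $\chi(u)$ equal $0$ for $u\le0$, $2u^2$ on $[0,\frac12]$, $1-2(1-u)^2$ on $[\frac12,1]$, and $1$ for $u\ge1$. Then $0\le\chi'\le2$ and $|\chi''|\le4$ almost everywhere. In stage $i$ we use the local time $u=t/\ell-16i$ and the alarm position $t^\circ=(16i+7)\ell$. Define

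$$\begin{aligned}
P_i(t)&=\chi(u-1)-\chi(u-14), & Q_i(t)&=\chi(u-4)-\chi(u-13),\\
R_i(t)&=\chi\big(\tfrac{t-t^\circ}{Ap}\big)-\chi(u-11), & B_i(t)&=\chi(u-10)-\chi(u-12).
\end{aligned}$$

**Objective.** Draw independently the alarms $\xi_i\sim\mathrm{Bernoulli}(\pi_0)$, the walls $\zeta_i\sim\mathrm{Bernoulli}(1/K)$, and the wall positions $\theta_i\sim\mathrm{Unif}[\frac13,\frac23]$. For $y\in[0,1]$ put

$$\begin{aligned}
H(z,y)={}&-\sigma t+\sum_i\big[S(a_i)+S(b_i)+S(e_i)\big]\\
&-\sum_i\xi_ip^2\Big[\chi\big(\tfrac{t-t^\circ}{4Ap}\big)+K\zeta_i\,\chi(u-11)+3\chi(u-12)\Big]\\
&-\Big(p^2+\sum_iP_i(t)\frac{p\,a_i}{\sqrt\eta}\Big)y-\sum_i\xi_i\big(R_i(t)\,p\,b_i+3p^2B_i(t)\big)(1-y)\\
&-\sum_i\zeta_i\min\{e_i,dQ_i(t)\}\,[y-\theta_i]_+ .
\end{aligned}\tag{5}$$

We call the terms on the second line *payments*. Finally, let

$$F_0(z,c)=\max_{0\le y\le1}\{H(z,y)-yc\},\qquad F=\max\{F_0,-1\}-c .$$

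**Gains and costs.** The *free run* is the run of the method with $F_0-c$ in place of $F$. Define the auxiliary sequence

$$m_k=(1-\gamma/\kappa)\,x_k+(\gamma/\kappa)\,\bar x_k .$$

A latch is *locked* at time $k$ if its coordinates in both $x_k$ and $m_k$ are at least $l$. A locked latch stays locked (Lemma 17).

Let $\tau_i$ be the first time at which the free run has $t_k\ge(16i+9)\ell$. The *gain* $Y_i$ is the total height of the latches of stage $i$ that are locked at time $\tau_i$. If $\tau_i=\infty$, it is the total height of all three. The *cost* of stage $i$ is

$$Z_i=16\ell\sigma+\xi_i(4+K\zeta_i)p^2 .$$

By (4), $\mathbb EZ_i\le6\pi_0p^2$.

### 3.3 Non-convergence Guarantees

**Lemma 6** (Admissibility). *For each $y$, the function $H(\cdot,y)$ is $\frac14$-weakly convex, and so is $F$. Every realization satisfies Assumptions 2–4 and has a KKT point. All its KKT multipliers lie in $[1,2]$.*

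**Lemma 7** (No solutions above the floor). *If $F_0(x)>-1$, then $x$ is not a $(\sigma/2,\,p^2/4)$-KKT point.*

The next lemma is the core of the argument.

**Lemma 8** (Expected gain). *The gain $Y_i$ depends only on the seed and on the random variables of stages $0,\dots,i$. Conditionally on the seed and on stages $0,\dots,i-1$, its expectation is at least $25\pi_0p^2$.*

**Theorem 9** (Fourth-power barrier). *There is an absolute constant $c_1>0$ with the following property. Take any method of Definition 5 and any $T\ge1$, and let*

$$\delta_h=\frac{c_1h^4}{\log^2(2/h)},\qquad \epsilon_h=\omega^{3/2}\delta_h .$$

*Then there is a problem in dimension $3T+2$, with one linear constraint and a feasible initial point, that satisfies Assumptions 2–4 and on which, with probability at least $0.99$, none of $x_0,\dots,x_T$ is an $(\epsilon_h,\delta_h)$-KKT point.*

*Proof.* Both $Y_i$ and $Z_i$ lie in $[0,M]$, where $M=K^2p^2\le48^{-2}$. For $y,z\in[0,1]$ we have $e^{z-y}\le1-y/2+2z$. By Lemma 8, the conditional mean of $Y_i$ is at least $4\,\mathbb EZ_i$. Hence

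$$\exp\Big(\frac1M\sum_{i<j}(Z_i-Y_i)\Big),\qquad j=0,\dots,T,$$

is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-e^{-1/(2M)}\ge0.99$ all the sums $\sum_{i<j}(Z_i-Y_i)$ are below $\frac12$. Assume this event.

Let $k\le T$ and $j=\max\{0,\lfloor t_k/(16\ell)\rfloor\}$ in the free run. Lemma 16(c) gives $j<T$. For every $i<j$ we have $\tau_i\le k$, so the latches counted in $Y_i$ are on their plateaus. Therefore

$$F_0(x_k)\ge H(z_k,0)\ge\sum_{i<j}(Y_i-Z_i)-Z_j-(K+3)p^2\ge-\tfrac12-2M>-1 .$$

Now $F\ge F_0-c$, with equality at each of these iterates. By induction, the run on $F$ coincides with the free run up to time $T$. By Lemma 7, none of its iterates is a $(\sigma/2,p^2/4)$-KKT point.

Since $p=\Theta(h^2/\log(2/h))$, a small $c_1$ gives $\delta_h\le p^2/4$ and $\epsilon_h\le\sigma/2$. Averaging over the random problem yields one realization for which the probability over the seed is at least $0.99$. ∎

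A method can avoid the barrier by making $h$ small, but then it is slow.

**Corollary 10** (Iteration complexity). *Let $0<\epsilon\le\delta\le\frac14$. Consider a method with $\eta_k\equiv\eta$ whose parameters $(\eta,\gamma,\beta)$ depend only on $(\epsilon,\delta)$. Suppose that on every problem satisfying Assumptions 2–4, one of $x_0,\dots,x_T$ is an $(\epsilon,\delta)$-KKT point with probability at least $\frac12$. Then*

$$T=\widetilde\Omega\big(\epsilon^{-2}\min\{\delta^{-1/4},\epsilon^{-2/11}\}\big).$$

*Without averaging, $T=\widetilde\Omega(\epsilon^{-2}\delta^{-1/4})$.*

*Proof.* By Theorem 9, either $\delta>\delta_h$ or $\epsilon>\omega^{3/2}\delta_h$. As $\omega\ge h$, this gives $h=\widetilde{\mathcal O}(\max\{\delta^{1/4},\epsilon^{2/11}\})$. If $\omega=1$, it gives $h=\widetilde{\mathcal O}(\delta^{1/4})$.

Now run the method on $F(t,c)=\max\{-2\epsilon t,-1\}-c$, with $f$, $r$ and $g$ formed as above. The $t$-coordinate of $x_{k+1}-v_k$ lies in $[0,2\epsilon\eta]$. The identities (8) of Appendix A then give $t_k\le2\epsilon(hk+1)$. An $(\epsilon,\delta)$-KKT point has $t\ge1/(2\epsilon)$, so $hT\ge1/(8\epsilon^2)$. ∎

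**Remark 11.** The smoothed method of [2] evaluates $\nabla f$ at $x_k$ rather than $v_k$. For a constant step size this again gives (3), with both $\eta$ and $\gamma$ divided by $1+\eta/4$, so both results apply. Also, if a rule keeps $\lambda_k$ in a fixed bounded set, its first $T$ iterates stay in a bounded set. One can then make $\operatorname{dom}r$ compact without changing them, with a diameter that grows with $T$.

## 4 A Multiplier Rule That Attains the Exponent

Throughout this section Assumptions 2–4 hold and $0<\epsilon\le\delta\le\frac14$. We use (2) with $\eta_k=\gamma=1$, so that $v_k=\bar x_k$ and $h=\beta$.

### 4.1 A Regularized Proximal Dual

As in [3, 4, 5], we regularize the dual. Let $\alpha=\delta/18$. For $\lambda\in[0,3]$, define

$$D(v,\lambda)=\min_x\Big\{r(x)+\lambda g(x)+\tfrac12\|x-v+\nabla f(v)\|^2\Big\}-\frac\alpha2\lambda^2 .$$

The inner problem is $\frac34$-strongly convex. Call its minimizer $X_\lambda(v)$, so that $x_{k+1}=X_{\lambda_k}(v_k)$. The function $D(v,\cdot)$ is $\alpha$-strongly concave, with derivative $g(X_\lambda(v))-\alpha\lambda$. Let $\lambda^*(v)$ be its maximizer on $[0,3]$, and set

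$$X_*(v)=X_{\lambda^*(v)}(v),\qquad G(v)=v-X_*(v),\qquad U(v,\lambda)=\sqrt{D(v,\lambda^*(v))-D(v,\lambda)} .$$

Put $\tilde r=r+\max_{0\le\lambda\le3}\{\lambda g-\frac\alpha2\lambda^2\}$. Following [16], we measure progress by the Moreau envelope

$$\mathcal M(v)=\min_x\big\{f(x)+\tilde r(x)+\tfrac12\|x-v\|^2\big\}.$$

### 4.2 Description of Algorithm

To *play* $\lambda$ is to perform one iteration (2) with $\lambda_k=\lambda$. The resulting *sign* is $+1$ if $g(x_{k+1})\ge\alpha\lambda$, and $-1$ otherwise. It tells on which side of $\lambda$ the maximizer $\lambda^*(v_k)$ lies.

For small absolute constants $\vartheta$ and $c_2$, chosen in this order, set

$$\varsigma=c_2\epsilon,\qquad q=\alpha^{1/4},\qquad J=\lceil\log_2(3/\varsigma)\rceil,\qquad L=\lceil5J/q\rceil,\qquad\beta=\vartheta/L .$$

> **Algorithm 1** (Ramp and bisect). Set $\lambda^\circ=0$. Repeat the following round of $L$ iterations.
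>
> 1. Play $\lambda^\circ$, and let $\mathsf s$ be the sign.
> 2. For $j=0,1,\dots$, play $\Pi_{[0,3]}\big(\lambda^\circ+\mathsf s\,\varsigma(1+q)^j\big)$. Stop when the sign differs from $\mathsf s$, or when the endpoint of $[0,3]$ in direction $\mathsf s$ has been played.
> 3. If the sign changed, bisect between the last two multipliers, always keeping two with opposite recorded signs. Stop when they are within $\varsigma$ of each other.
> 4. Let $\lambda^\circ$ be the last multiplier played, and play it for the rest of the round.

Since $(1+q)^{1/q}\ge2$, steps 1–3 take at most $J/q+J+3\le L$ iterations. Every iterate, including an overshoot, enters the average with the same weight $\beta$. The ratio $1+q$ balances the length of the ramp against the size of the overshoot.

### 4.3 Convergence Guarantees

**Lemma 12** (Sensitivity). *For all $v,v'$ and all $\lambda,\lambda'\in[0,3]$:*

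*(a) $\|X_\lambda(v)-X_{\lambda'}(v')\|\le2\|v-v'\|+2|\lambda-\lambda'|$, and $X_*$ is $2$-Lipschitz.*

*(b) $\|X_\lambda(v)-X_*(v)\|\le2U(v,\lambda)$ and $|\lambda-\lambda^*(v)|\le\sqrt{2/\alpha}\;U(v,\lambda)$.*

*(c) $U(\cdot,\lambda)$ is $2$-Lipschitz.*

*(d) $\nabla\mathcal M$ is $3$-Lipschitz, and $\|\nabla\mathcal M(v)-G(v)\|\le\frac12\|G(v)\|$.*

*(e) $\mathcal M(x_0)+U(x_0,0)^2\le\inf\mathcal M+12$.*

**Lemma 13** (Decrease over a round). *Let $V=\mathcal M+U^2$. If a round starts at $(v,\lambda^\circ)$ and ends at $(v^+,\lambda^+)$, then*

$$V(v^+,\lambda^+)\le V(v,\lambda^\circ)-\frac\vartheta8\big(\|G(v)\|^2+U(v,\lambda^\circ)^2\big)+9\varsigma^2 .\tag{6}$$

**Theorem 14** (Rate of convergence). *Under Assumptions 2–4, Algorithm 1 produces an $(\epsilon,\delta)$-KKT point within $\mathcal O(\epsilon^{-2}\delta^{-1/4}\log(1/\epsilon))$ iterations. For $\epsilon\le\delta^{11/8}$, the optimal complexity of the constant-parameter methods of Corollary 10 is therefore $\widetilde\Theta(\epsilon^{-2}\delta^{-1/4})$.*

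*Proof.* Sum (6) and use Lemma 12(e). If $c_2$ is small, one of the first $\mathcal O(\epsilon^{-2})$ rounds starts at a pair $(v,\lambda)$ with $\|G(v)\|\le\epsilon/20$ and $U:=U(v,\lambda)\le\epsilon/20$. Let $x=X_\lambda(v)$ be the first iterate of that round. Then

$$v-x+\nabla f(x)-\nabla f(v)\in\nabla f(x)+\partial r(x)+\lambda\,\partial g(x).\tag{7}$$

By Lemma 12(b), the left side has norm at most $\frac54(\|G(v)\|+2U)\le\epsilon$.

The same bound holds for $x^*=X_*(v)$ and $\lambda^*=\lambda^*(v)$. If $\lambda^*=3$, then $g(x^*)\ge3\alpha>0$, contradicting Assumption 4. So $\lambda^*<3$ and $g(x^*)\le\alpha\lambda^*$, with equality if $\lambda^*>0$. Since $|g(x)-g(x^*)|\le2U$, we get $g(x)\le3\alpha+2U\le\delta$.

If $\lambda^*>0$, then $\lambda|g(x)|\le9\alpha+6U\le\delta$. If $\lambda^*=0$, concavity of $D$ gives $\lambda|g(x^*)|\le U^2$, so $\lambda|g(x)|\le U^2+6U\le\delta$. Thus $x$ is an $(\epsilon,\delta)$-KKT point.

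Each round has $L=\mathcal O(\delta^{-1/4}\log(1/\epsilon))$ iterations. The last claim follows from Corollary 10. ∎

**Remark 15** (Discarding steps). Suppose a method may keep $v$ fixed while it tests multipliers. Testing both endpoints and bisecting finds $\lambda$ with $U(v,\lambda)\le2\varsigma$ in $J+2$ calls. By Lemma 12(b,d), the update $v\leftarrow v+\vartheta(X_\lambda(v)-v)$ lowers $\mathcal M$ by at least $\frac\vartheta4\|G(v)\|^2-\mathcal O(\varsigma^2)$. The proof of Theorem 14 then gives $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ calls. This is the mechanism of [7, 8], and Corollary 10 shows that no multiplier rule can replace it.

## 5 Conclusions

For the methods of Definition 5, bounded multipliers do not yield a dimension-free complexity bound at a fixed step size, whatever the dual update. With one constraint, the attainable feasibility tolerance scales as the fourth power of the effective step size, up to logarithms. Reaching $\widetilde{\mathcal O}(\epsilon^{-2})$ requires more problem structure, or a primal update outside the constant-parameter form (2).

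Some questions remain. For $\epsilon=\delta$, the optimal exponent with averaging lies between $24/11$ and $9/4$. We have not shown that the lower bound $9/4$ for methods without averaging is attained without averaging. Momentum, and bounds that grow with the dimension or the diameter, are not covered.

## Appendix A. Supporting Lemmas for the Lower Bound

Call $\varphi_k=(x_{k+1}-v_k)/\eta_k$ the *force* at step $k$. Superscripts denote coordinates. Direct substitution gives

$$\begin{aligned}
v_k&=(1-\kappa)x_k+\kappa m_k,\\
m_{k+1}&=m_k+\omega\eta_k\varphi_k=\omega x_{k+1}+(1-\omega)\bar x_k,\\
x_{k+1}-m_{k+1}&=(1-\kappa)(x_k-m_k)+(1-\omega)\eta_k\varphi_k .
\end{aligned}\tag{8}$$

Since $\eta_k\le\kappa$, the last identity yields the *lag principle*. If a coordinate of $x_k-m_k$ lies in an interval containing $0$, it stays there as long as the force on that coordinate lies in the same interval.

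The rest of this appendix concerns the free run. Step $k$ minimizes over $x$ the maximum over $y\in[0,1]$ of

$$H(z,y)+(\lambda_k-1-y)c+\tfrac1{2\eta_k}\|x-v_k\|^2 .$$

This function is concave in $y$. It is strongly convex in $x$ by Lemma 6, whose proof does not use this appendix. It therefore has a saddle point $(x_{k+1},y_k)$, which satisfies

$$-\varphi_k^z\in\partial_zH(z_{k+1},y_k),\qquad \varphi^c_k=1+y_k-\lambda_k .\tag{9}$$

The second equation shows that $y_k$ is unique.

**Lemma 16** (One step).

*(a) If two realizations give the same history up to time $k$ for the same seed, their values of $y_k$ differ by at most $s/2$.*

*(b) Their values of $t_{k+1}$ differ by at most $\ell/50$.*

*(c) In every run, $|t_k-m_k^t|\le\ell/100$ and $|t_{k+1}-t_k|\le\ell/50$.*

*Proof.* The number $\tilde y=\lambda_k-1-v_k^c/\eta_k$ is determined by the history and the seed, and (9) reads $c_{k+1}=\eta_k(y_k-\tilde y)$. Optimality of $y_k$ gives $y_k=\Pi_{[0,1]}(\tilde y+\psi/\eta_k)$, where $\psi$ is a slope of $H(z_{k+1},\cdot)$ or a convex combination of its slopes. By (4), $|\psi|\le d+(K+5)p^2\le2d$. So $y_k$ is within $2d/\eta=s/4$ of $\Pi_{[0,1]}(\tilde y)$. This proves (a).

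At any $t$, the profiles of at most one stage vary. The slope $\sigma$ and the two terms that vary on the scale $Ap$ contribute at most $\sigma+p/(2A)+2Kp/A\le5p$ to $|\varphi_k^t|$. The other terms contribute at most $\frac2\ell\big((2K+7)p^2+d\big)\le4d/\ell$. Hence $|\varphi^t_k|\le\ell/100$. This gives (b), and the lag principle gives (c). ∎

From now on, $u_k$ denotes the local time of $t_k$ in a fixed stage $i$.

**Lemma 17** (Latches). *A locked latch stays locked. Moreover:*

*(a) If $u_{k+1}\in[2,14]$ and $y_k\ge\frac15$, then $a_i$ is locked at time $k+1$.*

*(b) If $\xi_i=1$, and at least $6K/h$ consecutive steps have $R_i(t_{k+1})=1$ and $y_k\le\frac45$, then $b_i$ is locked after those steps.*

*(c) If $\zeta_i=1$, $u_{k+1}\in[5,13]$ and $y_k\ge\theta_i+s/2$, then $e_i$ is locked at time $k+1$. If $\zeta_i=0$, then $e_i$ is always $0$.*

*Proof.* By (9), a latch $w$ with interval $I$ obeys

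$$w_{k+1}=\Pi_I\big(v_k^w+\eta_k(\mathrm{push}_k-S'(w_{k+1}))\big),$$

where $\mathrm{push}_k\ge0$ comes from the last two lines of (5).

Suppose $w$ is locked, so $v_k^w\ge l$. If $w_{k+1}<v_k^w$, then $v_k^w-w_{k+1}\le\varkappa[l-w_{k+1}]_+\le\varkappa(v_k^w-w_{k+1})$, which is impossible. So $w_{k+1}\ge v^w_k\ge l$ and $m^w_{k+1}\ge m^w_k\ge l$.

Note also that $m^w_{k+1}\ge\omega w_{k+1}$ always, by (8) and $\bar x^w_k\ge0$.

(a) The push is at least $p/(5\sqrt\eta)$, and $S'\le\sqrt\eta\,p/100$. Hence $w_{k+1}\ge\sqrt\eta\,p/10=l/\omega$, and the latch is locked.

(b) The push is at least $p/5$, and $S'\le p/10$. Thus $w_{k+1}-v_k^w\ge\min\{Kp-v_k^w,\ \eta p/10\}\ge0$. While $m_k^w\le0.6Kp$, we have $Kp-v_k^w\ge\kappa(Kp-m_k^w)\ge\eta p/10$. So $m^w$ never decreases during these steps, and it grows by at least $hp/10$ per step until it reaches $0.6Kp$. The force on this latch is at least $-p/10$ at all times. The lag principle therefore gives $w\ge m^w-p/10\ge Kp/2$ at the end.

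(c) If $w_{k+1}<d$, the push is at least $s/2$, while $S'\le s/4$. This gives $w_{k+1}\ge\min\{d,\eta s/4\}=d$, a contradiction. So $w_{k+1}=d=l/\omega$, and the latch is locked. If $\zeta_i=0$, there is never a push. ∎

**Lemma 18** (The alarm is sudden). *Let $(\xi_i,\zeta_i)=(1,0)$, and let $j$ be the first step with $t_{j+1}\ge t^\circ$. If $C_0$ is large enough, then $u_{k+1}\in[6,8]$ for $j\le k<j+N$, and the last $\lceil6K/h\rceil$ of these steps have $R_i(t_{k+1})=1$.*

*Proof.* All quantities in this proof are clock coordinates. For $u_{k+1}\in[2,10]$, formula (5) shows the following:

- $\sigma\le\varphi_k\le\min\{5p,\ \sigma+\frac14[t_{k+1}-t^\circ]_+\}$.
- $\varphi_k=\sigma$ unless $t^\circ<t_{k+1}<t^\circ+4Ap$.
- $\varphi_k\ge\sigma+[t_{k+1}-t^\circ]_+/(4A^2)$ if $t_{k+1}\le t^\circ+2Ap$.

*The lag at time $j$.* Let $j_0\le j$ be the last time with $u_{j_0}<2$. Steps $j_0,\dots,j-1$ have force $\sigma$, and by Lemma 16(c) they move $m$ by at least $4\ell$. Hence $\kappa(j-j_0)\ge4\ell/\sigma$. By (8),

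$$|t_j-m_j|\le\sigma+\ell e^{-4\ell/\sigma}\le2\sigma .$$

The upper bound on $\varphi_j$ gives $v_j\ge t^\circ-\sigma$. Together with $t_j<t^\circ$, this yields $t^\circ-3\sigma\le m_j\le t^\circ+2\sigma$.

*Confinement.* We claim that for $j\le k\le j+N$,

$$-2\sigma\le t_k-m_k\le5p,\qquad t^\circ-3\sigma\le m_k\le t^\circ+4Ap+7p+(k-j)\sigma .$$

Suppose this holds at some $k<j+N$. By (4) and Lemma 16(c), $u_{k+1}\in[6,8]$. So $\varphi_k\in[\sigma,5p]$, the lag bounds persist, $m$ increases, and

$$m_k-2\sigma\le t_{k+1}\le m_k+5p .\tag{10}$$

The increase of $m$ is at most $5p$. By (10), it is at most $\sigma$ once $m_k\ge t^\circ+4Ap+2\sigma$. This proves the claim.

*Growth.* Put $\Delta_k=m_k-t^\circ+4\sigma\ge\sigma$. While $m_k\le t^\circ+Ap+2\sigma$, inequality (10) gives

$$\varphi_k\ge\sigma+\frac{[\Delta_k-6\sigma]_+}{4A^2}\ge\frac{\Delta_k}{4A^2},\qquad\text{so}\qquad \Delta_{k+1}\ge\Big(1+\frac h{4A^2}\Big)\Delta_k .$$

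This phase ends within $1+8A^2h^{-1}\log(2Ap/\sigma)$ steps. Afterwards (10) gives $t_{k+1}\ge t^\circ+Ap$, so $R_i(t_{k+1})=1$.

Finally, $2Ap/\sigma\le CN/h^3$ for an absolute constant $C$ that does not depend on $C_0$. A large $C_0$ therefore makes both the length of this phase and $\lceil6K/h\rceil$ at most $N/2$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Admissibility (Lemma 6)

Fix $y$, and select one of the two arguments of each minimum in (5). The function $H(\cdot,y)$ is the maximum, over these selections, of functions with Lipschitz gradients. We bound their Hessians on the latch intervals.

The hills contribute diagonal entries that are at least $-\frac1{10}$. The $(t,t)$ entry is at most $(8K+33)/A^2$ in absolute value. The only other nonzero entries are the $(t,a_i)$ and $(t,b_i)$ entries for one $i$. These are at most $2/A$ in absolute value, since $p\le\sqrt{\eta d}$ and $\ell\ge Ap$. So each Hessian is bounded below by $-\frac14I$.

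Maxima preserve weak convexity. Hence $H(\cdot,y)$, $F_0$ and $F$ are $\frac14$-weakly convex, and $r$ is proper, closed and convex.

Assumption 2 is immediate. Assumption 3 holds because $\Phi(0)=0$ and $\Phi\ge-1$. The slopes of $F$ in $c$ lie in $[-2,-1]$, which gives Assumption 4 and the range of the multipliers. Any point with $c=0$ and $t$ so large that $F_0<-1$ is a KKT point, with $\nu=1$. ∎

### B.2 Proof That No Solutions Lie above the Floor (Lemma 7)

Every subgradient of $F_0$ at $x=(z,c)$ has the form $(\psi,-y)$, where $y$ maximizes $H(z,y)-yc$ and $\psi\in\partial_zH(z,y)$. Indeed, for a subgradient $w$, the point $x$ minimizes $F_0-\langle w,\cdot\rangle+\frac12\|\cdot-x\|^2$, and this problem has a saddle point as in Appendix A.

Suppose that $F_0(x)>-1$ and that $x$ is a $(\sigma/2,p^2/4)$-KKT point. Then some such pair satisfies $|\psi^t|\le\sigma/2$ and $|\nu-1-y|\le\sigma/2$. In particular $\nu\ge\frac12$, so $|c|\le p^2/2$. We derive a contradiction by showing that $\psi^t\le-\sigma$.

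First suppose that no stage has both $\xi_i=1$ and $u\in(7,13)$. The slopes of $H(z,\cdot)$ are then at most $-p^2$. So $y=0$ and $\psi^t=-\sigma$.

Now let $\xi_i=1$ and $u\in(7,13)$. Here $P_i$ and $Q_i$ are constant. A positive contribution to $\psi^t$ can come only from the decrease of $R_i$ on $(11,12)$, or of $B_i$ on $(12,13)$.

- On $(12,13)$, it is offset by the payment $3p^2\chi(u-12)$.
- On $(11,12)$ with $\zeta_i=1$, it is offset by the payment $Kp^2\chi(u-11)$, because $b_i\le Kp$.
- On $(11,12)$ with $\zeta_i=0$, the slope of $H(z,\cdot)$ is at least $3p^2-2p^2$. So $y=1$ and the contribution vanishes. ∎

### B.3 Proof of the Expected Gain (Lemma 8)

Each step solves a strongly convex problem, so its output is characterized locally. By Lemma 16(c), the clock has local time below $10$ up to time $\tau_i$, and the random terms of later stages vanish there. This proves the first assertion.

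Fix the seed and the earlier stages. Write $\mathsf R_{\xi\zeta}$ for the free run with $(\xi_i,\zeta_i)=(\xi,\zeta)$. Runs with a wall also depend on $\theta_i$.

*Coupling.* Suppose that a run without a wall shares its history up to time $k$ with a second run. Let $(x_{k+1},y_k)$ be the saddle point of the first. It is also the saddle point of the second, with the same objective value, provided both of the following hold:

- the runs have the same $\xi_i$, or $u_{k+1}<7$;
- the second run has no wall, or $u_{k+1}<4$, or $y_k\le\theta_i$.

Only the condition $y_k\le\theta_i$ needs comment. Under it, the wall does not change $H(\cdot,y_k)$. It does not change $H(z_{k+1},\cdot)$ either, because $e_i=0$.

Let $j$ be the first step of $\mathsf R_{00}$ at which either $u_{j+1}\ge7$, or both $u_{j+1}\ge4$ and $y_j\ge\frac14$. By the coupling, all runs agree before step $j$. If there is no such step, then $\tau_i=\infty$ in every run and the bound holds. Otherwise there are three cases.

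**Case 1: the rule probes early.** Suppose $y_j\ge\frac14$ in $\mathsf R_{00}$. By Lemma 16, every run has $y_j\ge\frac15$ and $u_{j+1}\in[3,8]$. By Lemma 17(a), every run has

$$Y_i\ge\pi_0Kp^2/80=25\pi_0p^2 .$$

In the remaining cases $u_{j+1}\ge7$ in $\mathsf R_{00}$. The same holds in $\mathsf R_{10}$, since otherwise the coupling would make the two outputs equal. So Lemma 18 applies to $\mathsf R_{10}$. Let $y_j,\dots,y_{j+N-1}$ be the values in that run.

**Case 2: the rule reacts slowly.** Suppose all these values are at most $\frac45$. By Lemmas 18 and 17(b), the latch $b_i$ locks in $\mathsf R_{10}$ before time $\tau_i$. Hence

$$\mathbb EY_i\ge\pi_0\Big(1-\frac1K\Big)\frac{Kp^2}{40}\ge25\pi_0p^2 .$$

**Case 3: the rule reacts quickly.** Suppose one of these values exceeds $\frac45$. Given $\theta_i$, let $k\in[j,j+N)$ be the first index with $y_k>\theta_i$. The $N$ intervals $(y_{k'}-s,\,y_{k'})$, $j\le k'<j+N$, have total length $\frac16$. So with probability at least $\frac12$, the position $\theta_i$ lies in none of them, and then $y_k\ge\theta_i+s$.

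By the coupling, $\mathsf R_{11}$ agrees with $\mathsf R_{10}$ before step $k$. By Lemma 16, at step $k$ the run $\mathsf R_{11}$ has $y_k\ge\theta_i+s/2$ and $u_{k+1}\in[5,9)$. Lemma 17(c) then locks $e_i$ before time $\tau_i$. Hence

$$\mathbb EY_i\ge\pi_0\cdot\frac1K\cdot\frac12\cdot\frac{K^2p^2}{20}\ge25\pi_0p^2 .\qquad∎$$

## Appendix C. Proofs for Section 4

### C.1 Proof of the Sensitivity Bounds (Lemma 12)

Write $w=v-\nabla f(v)$, a $\frac54$-Lipschitz function of $v$. Let

$$\mathcal L(x,\lambda)=r(x)+\lambda g(x)+\tfrac12\|x-w\|^2-\tfrac\alpha2\lambda^2 .$$

The pair $(X_*,\lambda^*)$ is a saddle point of $\mathcal L$, so $X_*=\operatorname{prox}_{\tilde r}(w)$.

(a) Both $r+\lambda g$ and $\tilde r$ are $\frac14$-weakly convex, so their proximal maps are $\frac43$-Lipschitz. Strong convexity and the Lipschitz continuity of $g$ give $\|X_\lambda(v)-X_{\lambda'}(v)\|\le\frac43|\lambda-\lambda'|$.

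(b) We have $D(v,\lambda^*)\ge\mathcal L(X_*,\lambda)\ge D(v,\lambda)+\frac38\|X_*-X_\lambda\|^2$. The second bound follows from strong concavity of $D$.

(c) As a function of $w$, $U^2$ is a difference of two Moreau envelopes, up to a constant. Its gradient is $X_\lambda-X_*$, whose norm is at most $2U$ by (b). So $U$ is $1$-Lipschitz in $w$.

(d) The function $f+\tilde r$ is $\frac12$-weakly convex. Thus $\hat v=\operatorname{prox}_{f+\tilde r}(v)$ is $2$-Lipschitz in $v$, and $\nabla\mathcal M(v)=v-\hat v$. Since $\hat v=\operatorname{prox}_{\tilde r}(v-\nabla f(\hat v))$,

$$\|\nabla\mathcal M-G\|=\|\hat v-X_*\|\le\tfrac13\|\nabla\mathcal M\|\le\tfrac13\big(\|G\|+\|\nabla\mathcal M-G\|\big).$$

Rearranging gives the claim.

(e) From $\Phi-1\le f+\tilde r\le\Phi$ we get $\mathcal M(x_0)-\inf\mathcal M\le2$. Let $x=X_0(x_0)$ and $\Delta=\|x-x_0\|$. Bound $D(x_0,\lambda^*)$ by $\mathcal L(x_0,\lambda^*)$, and use the smoothness of $f$ and $g(x)\le1+\Delta$:

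$$U(x_0,0)^2\le\Phi(x_0)-f(x)-r(x)-\tfrac38\Delta^2\le1+3(1+\Delta)-\tfrac38\Delta^2\le10 .\qquad∎$$

### C.2 Proof of the Decrease over a Round (Lemma 13)

Number the centers of the round $v=v_0,\dots,v_L=v^+$. Put

$$G_0=\|G(v)\|,\qquad U_0=U(v,\lambda^\circ),\qquad \varrho=\max_{k\le L}\|v_k-v\|,\qquad E=U_0+2\varrho+\varsigma .$$

We bound the error $\varepsilon_k=\|x_{k+1}-X_*(v_k)\|$ in each part of the round.

*Before the sign changes.* Here $\lambda_k$ lies between $\lambda^\circ$ and $\lambda^*(v_k)$. Concavity and Lemma 12(c) give $U(v_k,\lambda_k)\le U(v_k,\lambda^\circ)\le E$. By Lemma 12(b), $\varepsilon_k\le2E$ and $|\lambda_k-\lambda^\circ|\le\sqrt2\,E/q^2$.

*The overshoot and the bisection.* Let $\lambda'$ be the last multiplier played before the sign changes. The next one differs from it by at most $\varsigma+q|\lambda'-\lambda^\circ|\le3E/q$, and so do all multipliers of the bisection. Also $U(v_k,\lambda')\le E+4\varrho\le3E$. By Lemma 12(a,b), each of these at most $J+1$ steps has $\varepsilon_k\le12E/q$.

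*The final multiplier.* If the ramp reached an endpoint without a sign change, then $\lambda^+=\lambda^*(v_k)$ for some $k$. Otherwise two played pairs $(v_k,\lambda_k)$ and $(v_{k'},\lambda_{k'})$ have opposite signs, and both multipliers are within $\varsigma$ of $\lambda^+$. By continuity, $\partial_\lambda D$ vanishes at a point $(\tilde v,\tilde\lambda)$ of the segment joining them. Since $\partial_\lambda D$ is $3$-Lipschitz in $\lambda$, we get $U(\tilde v,\lambda^+)\le2\varsigma$. In both cases, Lemma 12(c) gives

$$U(v_k,\lambda^+)\le2\varsigma+4\varrho\qquad\text{for all }k\le L .\tag{11}$$

So the remaining steps have $\varepsilon_k\le4E$.

*Summation.* Altogether $\sum_k\varepsilon_k\le4LE+24JE/q\le9LE$. Moreover $\|G(v_k)-G(v)\|\le3\varrho\le2E$. Since $v_{k+1}-v_k=\beta(x_{k+1}-v_k)$ and $\beta L=\vartheta$,

$$\|v^+-v+\vartheta G(v)\|\le11\vartheta E,\qquad \varrho\le\vartheta(G_0+11E).$$

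For $\vartheta\le\frac1{44}$, the second inequality yields $\varrho\le22\vartheta(G_0+U_0+\varsigma)$. By Lemma 12(d) and (11),

$$V(v^+,\lambda^+)-V(v,\lambda^\circ)\le-\frac\vartheta2G_0^2-U_0^2+17\vartheta G_0E+34\varrho^2+8\varsigma^2 .$$

Insert the bound on $\varrho$, and use $17G_0(U_0+\varsigma)\le\frac14G_0^2+578(U_0^2+\varsigma^2)$. For an absolute constant $C$, the right side is then at most

$$-\Big(\frac\vartheta4-C\vartheta^2\Big)G_0^2-(1-C\vartheta)U_0^2+(8+C\vartheta)\varsigma^2 .$$

A sufficiently small absolute constant $\vartheta$ gives (6). ∎
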